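\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sB}{\mathsf b}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily On the critical step-size of the projected\\ stochastic gradient method}
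\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cevher and V\~u analyzed the projected stochastic gradient method with constant step-size $\gamma$ through a growth condition and a one-step contraction inequality. We show how far such an analysis can be improved. We consider linear convergence in mean square for averages of $n$ positive definite rational quadratic forms over the nonnegative orthant. If $L$ is the smoothness constant and $M$ the growth constant, the method converges linearly whenever $\gamma LM\leq 2$. For every $\varepsilon>0$, we construct an instance with condition number at most $1+\varepsilon$ on which it converges linearly exactly when $\gamma<\gamma^*$, where $\gamma^*LM<2+\varepsilon$ and $\gamma^*$ is not a computable real number. Hence no condition that an algorithm can check is both necessary and sufficient. Moreover, the one-step contraction constant exceeds the true rate by a factor of at most $n$, whereas for even $n\geq4$ and unrestricted dimension no algorithm can guarantee a factor smaller than $n/2$.
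\end{abstract}

\section{Introduction}
This paper is about the following constrained problem, one of the simplest to which stochastic gradient methods apply.

\begin{problem}\label{prob}
Let $H_1,\ldots,H_n$ be symmetric positive definite $d\times d$ matrices with rational entries. Set $f_i(x)=\frac12\scal{x}{H_ix}$ and $C=\RR^d_+$. The problem is to
\begin{equation}
\underset{x\in C}{\text{minimize}}\quad f(x)=\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
We denote by $\mu$ and $L$ the smallest and largest eigenvalues of $H=n^{-1}\sum_iH_i$, and by $M$ the least constant in the growth condition
\begin{equation}\label{GC}
(\forall x\in\RR^d)\quad \frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\leq M\|\nabla f(x)\|^2.
\end{equation}
\end{problem}

The solution is $0$, and it minimizes every summand. With independent indices $\xi_t$ uniform on $\{1,\ldots,n\}$, the projected stochastic gradient method with constant step-size (PSGM-CS) is
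\begin{equation}\label{PSG}
x_0\in C,\qquad(\forall t\in\NN)\quad x_{t+1}=P_C\big(x_t-\gamma\nabla f_{\xi_t}(x_t)\big)=(x_t-\gamma H_{\xi_t}x_t)^+.
\end{equation}

Growth conditions have long been known to give linear convergence without constraints \cite{Polyak,SLR,VBS}. Cevher and V\~u \cite{CV} sought conditions that are also necessary, and they included the projection. They showed that a contraction in mean square at every step forces a growth condition on the stochastic gradient mapping \cite[Theorem 2.1]{CV}. For Problem \ref{prob}, they obtain such a contraction when $\gamma LM\leq1/2$ \cite[Theorem 2.4]{CV}. Since the method may converge linearly without contracting at every step, two questions remain. Can these conditions be refined into an exact one? Can the one-step constant be replaced by a much better bound on the rate?

Without the constraint, both answers are positive. The second moments obey a linear recursion \cite{MY}, and Mulayoff and Michaeli \cite{MM} express the critical step-size through an eigenvalue of an explicit matrix. For rational data it is an algebraic number.

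We prove that sign constraints make both answers negative. Up to $\gamma LM=2$ the method always converges linearly, but arbitrarily close to this value its critical step-size can be non-computable (Theorem \ref{t:1}). Among all computable bounds on the rate, the one-step constant of \cite{CV} has the best worst-case ratio, up to a factor of about two (Theorem \ref{t:2}).

The closest negative result is that of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}, who deduced from Hooper's theorem \cite{Hooper} that the stability of saturated linear systems is undecidable. See \cite{Korda,BK} for related results on ReLU dynamics and \cite{TB} for random matrix products. These works allow general matrices, whereas \eqref{PSG} uses symmetric matrices bounded above by the identity, in random order. Online gradient descent can encode polynomial-space computations on a prescribed data sequence \cite{CRW}. To our knowledge, neither a non-computable critical step-size nor a limit on approximating the rate was known for a stochastic gradient method on convex problems.

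Section 2 proves the main results from two examples, which are constructed in Section 3. Section 4 discusses the scope of the results.

\medskip\noindent{\bf Notations.} Positive parts, maxima and inequalities of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean and operator norms, $|\cdot|$ for the $\ell^1$ norm, $\one$ for a vector of ones and $J$ for a matrix of ones. A real number is computable if some algorithm approximates it to any prescribed accuracy. We set $\kappa_n=\sqrt{\lfloor n/2\rfloor\lceil n/2\rceil}$, so that $\kappa_n=n/2$ for even $n$.

\section{Main results}
For a given step-size $\gamma>0$, define
\begin{equation}
u_t(x)=\E\big[\|x_t\|^2\mid x_0=x\big],\qquad U_t=\max_{x\in C,\ \|x\|=1}u_t(x),\qquad \omega(\gamma)=\lim_{t\to\infty}U_t^{1/t}.
\end{equation}
The iteration is positively homogeneous, so $U_{s+t}\leq U_sU_t$. Hence the limit exists and equals $\inf_{t\geq1}U_t^{1/t}$. We say that PSGM-CS \emph{converges linearly} if $\omega(\gamma)<1$. The number $\omega_1(\gamma)=U_1$ is the best constant in the one-step inequality $\E_{\xi_t}[\|x_{t+1}\|^2]\leq\omega_1\|x_t\|^2$ used in \cite{CV}.

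\begin{theorem}\label{t:1}
The following hold for Problem \ref{prob}.
\begin{enumerate}
\item If $\gamma LM\leq2$, then PSGM-CS converges linearly.
\item For every $\varepsilon>0$, there exist an instance with $L\leq(1+\varepsilon)\mu$ and a non-computable number $\gamma^*$ with
\begin{equation}\label{e:window}
2<\gamma^*LM<2+\varepsilon,
\end{equation}
such that PSGM-CS converges linearly if and only if $\gamma<\gamma^*$. Moreover, there is a point $x\in C$ such that $u_t(x)$ grows exponentially for every $\gamma>\gamma^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Set $A_i=\Id-\gamma H_i$. The classical estimate, from \eqref{GC} and $\|Hx\|^2\leq L\scal{x}{Hx}$, is
\[
u_1(x)\leq\frac1n\sum_{i=1}^n\|A_ix\|^2\leq\|x\|^2-\gamma(2-\gamma LM)\scal{x}{Hx}.
\]
This settles the case $\gamma LM<2$.

Suppose that $\gamma LM=2$ and $\omega(\gamma)\geq1$. Then $u_t(x)$ is nonincreasing in $t$, and $U_t=1$ for all $t$. By compactness, some unit vector $x\in C$ has $u_t(x)=1$ for all $t$. The projection strictly reduces the norm of any point outside $C$, so it is never active on a trajectory from $x$. In particular $A_i^tx\in C$, and hence $\scal{x}{A_i^tx}\geq0$, for all $i$ and $t$. All eigenvalues of $A_i$ are less than $1$. Letting $t\to\infty$ through odd values shows that $x$ has no component on an eigenvalue $\leq-1$. Thus $\|A_ix\|<1$ for every $i$, which contradicts $u_1(x)=1$.

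(ii): Example \ref{ex:1} below provides an instance $(\widetilde H_1,\widetilde H_2,\widetilde H_3)$ on some $\RR^{d_0}$, a point $\bar y\geq0$ and a non-computable $c_0\in\left]0,1\right[$ such that
\begin{equation}\label{e:base}
(\forall\gamma\geq1/2)\quad\widetilde\omega(\gamma)=\lim_{t\to\infty}\widetilde u_t(\bar y)^{1/t}=c_0\gamma^2.
\end{equation}
We embed it in a larger instance for which the bound in (i) is nearly exact.

Fix a rational $a>1$ with $a+1/a<2+\varepsilon$, and let $k=2^q\geq a$. A vector $x$ now consists of $k$ blocks in $\RR^{d_0}$, indexed by the group $\mathbb Z_2^q$. Let $\Pi_s$ move each block $j$ to position $j+s$, and let $Q$ replace each block by the mean of all the blocks. We use two kinds of Hessians.
\begin{itemize}
\item For $s\neq0$, the matrix $G_s=a\Id-(\Pi_s-Q)$ has probability $(1-k^{-2})/(k-1)$.
\item For each $j$ and each $i\in\{1,2,3\}$, the block diagonal matrix $G_{j,i}$, with $k\widetilde H_i$ in block $j$ and $a\Id$ in the other blocks, has probability $k^{-3}/3$.
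\end{itemize}
The matrix $\Pi_s-Q$ is symmetric and its square is $\Id-Q$, so all these Hessians are positive definite. The probabilities are rational, so repeating summands gives an instance of Problem \ref{prob}.

The mean of $\Pi_s-Q$ over $s\neq0$ is $-(\Id-Q)/(k-1)$. Let $G$ be the random Hessian. The second kind contributes $O(k^{-2})$ to $\E[G]$ and $O(k^{-1})$ to $\E[G^2]$ in operator norm. Therefore
\[
\E[G]=a\Id+O(k^{-1}),\qquad\E[G^2]=a^2\Id+(\Id-Q)+O(k^{-1}),
\]
and, as $k\to\infty$,
\begin{equation}\label{e:lim}
L\to a,\qquad\mu\to a,\qquad LM\to a+1/a.
\end{equation}

Now let $\gamma\geq1/a$. A step with $G_{j,i}$ sets all blocks other than $j$ to zero. On block $j$ it performs a step of the small instance with step-size $\gamma k\geq1$. For a step with $G_s$ from $x\in C$, the inequality $Qx\geq k^{-1}\Pi_sx$ gives
\[
(x-\gamma G_sx)^+\leq\gamma(1-k^{-1})\Pi_sx,
\]
with equality if $x$ has only one nonzero block. Set $\lambda=\gamma^2(1-k^{-2})(1-k^{-1})^2$. If $x$ has a single nonzero block $y$, it follows that
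\[
u_t(x)=\sum_{l=0}^t\binom tl\lambda^{t-l}k^{-3l}\,\widetilde u_l(y),
\]
where $\widetilde u_l$ is taken at the step-size $\gamma k$. By \eqref{e:base} and the binomial formula, the exponential rate of this sum is at most $\lambda+c_0\gamma^2/k$, uniformly over unit vectors $y$. For $y=\bar y$, its $t$-th root converges to this value.

From an arbitrary starting point, each step before the first one of the second kind contributes a factor of at most $\lambda$ (probability times squared gain). That step leaves at most one nonzero block. Summing over its time only multiplies the upper bound by $O(t)$. Hence
\begin{equation}
(\forall\gamma\geq1/a)\quad\omega(\gamma)=(\gamma/\gamma^*)^2,\qquad\text{where}\quad\gamma^*=\Big((1-k^{-2})(1-k^{-1})^2+\frac{c_0}k\Big)^{-1/2}.
\end{equation}
The number $\gamma^*$ is non-computable because $c_0$ is, and $\gamma^*\to1$ as $k\to\infty$. By \eqref{e:lim}, for large $k$ we have \eqref{e:window}, $L\leq(1+\varepsilon)\mu$, $\gamma^*>1/a$ and $LM/a<2$. By the last inequality, the remaining step-sizes $\gamma<1/a$ are covered by (i).
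\end{proof}

\begin{corollary}\label{c:1}
For the fixed instance of Theorem \ref{t:1}(ii), no algorithm decides, given a rational $\gamma>0$, whether PSGM-CS converges linearly. For its values of $n$ and $d$, linear convergence is not equivalent to any first-order formula over the real field, with rational coefficients, in $\gamma$ and the entries of $H_1,\ldots,H_n$.
\end{corollary}

\begin{proof}
Such an algorithm would compute $\gamma^*$ by bisection. Such a formula would give an algorithm, by Tarski's decision procedure \cite{Tarski}.
\end{proof}

\begin{remark}
These formulas include the growth conditions of \cite{CV}, on the gradients or on the gradient mapping, combined with any polynomial restrictions on $\gamma$ and the constants. They also include the condition $U_t<1$, for any $t$ depending only on $n$ and $d$.
\end{remark}

Tarski's procedure also computes $\omega_1(\gamma)$ for rational $\gamma$. The next result compares this bound on the rate with every other computable one.

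\begin{theorem}\label{t:2}
The following hold for Problem \ref{prob}.
\begin{enumerate}
\item For every $\gamma>0$, we have $\omega(\gamma)\leq\omega_1(\gamma)\leq n\,\omega(\gamma)$.
\item Fix $n\geq3$ and $1\leq\Gamma<\kappa_n$. No algorithm, given an instance of arbitrary dimension with $n$ summands and a rational $\gamma>0$, computes to any prescribed accuracy a number $\widehat\omega$ with
\[
\omega(\gamma)\leq\widehat\omega\leq\Gamma\,\omega(\gamma).
\]
This remains true if the input is restricted to $\gamma=1/2$ and $\omega_1(\gamma)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The first inequality follows from submultiplicativity. Choose a unit vector $y_0\in C$ and an index $i$ such that $\|(A_iy_0)^+\|^2\geq\omega_1(\gamma)$, where $A_i=\Id-\gamma H_i$. Set $y_{t+1}=(A_iy_t)^+$. Since $A_i$ is symmetric and $y_{t-1}\geq0$,
\begin{equation}\label{e:logconv}
\|y_t\|^2=\scal{y_t}{A_iy_{t-1}}=\scal{A_iy_t}{y_{t-1}}\leq\scal{y_{t+1}}{y_{t-1}}\leq\|y_{t+1}\|\,\|y_{t-1}\|.
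\end{equation}
Hence $\|y_t\|\geq\|y_1\|^t$. The index $i$ is drawn $t$ times in a row with probability $n^{-t}$, so $U_t\geq(\omega_1(\gamma)/n)^t$.

(ii): Choose a rational $\eta\in\left]0,1\right[$ with $\Gamma(1+\eta)^2<\kappa_n(1-\eta)^2$. Example \ref{ex:2} below turns any Turing machine into an instance with $\omega_1(1/2)<1$. It satisfies $4n\,\omega(1/2)\leq(1+\eta)^2$ if the machine halts, and $4n\,\omega(1/2)\geq\kappa_n(1-\eta)^2$ otherwise. An approximation of $\widehat\omega$ would therefore decide the halting problem.
\end{proof}

\section{Special instances that perform a computation}
We first build a machine whose long-run behavior is controlled from every configuration. We then encode it in a map $z\mapsto(Wz)^+$, and finally realize this map by PSGM-CS.

A \emph{stack machine} has finitely many stacks, each holding an infinite sequence over a finite alphabet. In one step it reads the tuple of top symbols. According to a finite table, it then either stops or replaces each top symbol by a finite, possibly empty, word. Control states and return addresses are kept on stacks. One stack is the \emph{output stack}, and the steps taken at certain designated tuples are called \emph{reports}.

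A \emph{program} is a stack machine that is started with a marker $\bot$ on top of each stack and never removes these markers. The word it reports is the part of the output stack above the marker. Every Turing machine can be converted into a program.

The next lemma uses Hooper's idea \cite{Hooper} of restarting a computation recursively. The recursion resembles that of \cite{COT}.

\begin{lemma}\label{l:1}
From a program $\mathcal P$ one can compute a stack machine $\mathcal Q$ with the following properties, where runs of $\mathcal Q$ may start from any configuration.
\begin{enumerate}
\item If $\mathcal P$ stops, then $\mathcal Q$ has no infinite run.
\item In every infinite run of $\mathcal Q$, each word reported by $\mathcal P$ is written on the output stack and is on top of it at some report.
\item If $\mathcal P$ does not stop, then $\mathcal Q$ has an infinite run in which, at every report, the output stack begins with a word reported by $\mathcal P$.
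\end{enumerate}
\end{lemma}

\begin{proof}
Besides its control stacks, $\mathcal Q$ has the stacks of $\mathcal P$, a history stack and two counter stacks. It executes the following procedure $\mathrm{Sim}(\sa,\sB)$, in which the two counters exchange roles at every call and every return.
\begin{itemize}
\item[1.] Push $0$ on $\sB$, and push $\bot$ on every stack of $\mathcal P$.
\item[2.] While the top of $\sa$ is $1$: pop $\sa$; call $\mathrm{Sim}(\sB,\sa)$; push $1$ on $\sB$; execute one step of $\mathcal P$ and push its tuple on the history stack.
\item[3.] While the top of $\sB$ is $1$: pop a tuple from the history stack and undo the corresponding step; pop $\sB$; call $\mathrm{Sim}(\sB,\sa)$; push $1$ on $\sa$.
\item[4.] Pop $\sB$, pop every stack of $\mathcal P$, and return.
\end{itemize}
Undoing a step means removing as many symbols as the step writes and restoring the recorded ones. In line 2, $\mathcal Q$ stops or reports whenever $\mathcal P$ does. It also stops on an illegal control symbol, return address or record.

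Let $\#\sa\in\NN\cup\{\infty\}$ be the number of leading ones of $\sa$. The \emph{budget} of a call is the value of $\#\sa$ on entry. A call of budget $k$ only makes calls of finite budget less than $k$. By induction, unless the machine stops, a call of finite budget returns with all stacks restored. Consequently, a call of budget $k\leq\infty$ executes in line 2 the first $k$ steps of $\mathcal P$ from its initial configuration. Starting with a call of infinite budget proves (iii).

For (i) and (ii), it suffices to show that the calls started during an infinite run have no finite bound on their budgets. Suppose that they have one. Then all these calls return with the stacks restored. Discard finitely many steps so that the run begins at an instruction, and let $F_0$ be the activation of $\mathrm{Sim}$ then in progress.

Each full pass through line 2 makes a call of budget $\#\sB$ and increases $\#\sB$. Each full pass through line 3 makes a call of budget $\#\sB-1$ and decreases $\#\sB$. So both loops end, and $F_0$ returns to an activation $F_1$. In the same way, $F_1$ returns to some $F_2$, and so on.

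Let $k_i$ be the value of $\#\sa$ in $F_i$ when it returns. Then $F_{i+1}$ resumes with $\#\sB=k_i$. At either call site it pushes one more $1$, and before returning it transfers all leading ones of $\sB$ to $\sa$. Thus $k_{i+1}\geq k_i+1$. If $k_i\geq1$, the transfer includes a call of budget at least $k_i-1$. Since $k_i\geq i$, this contradicts the bound.
\end{proof}

For a continuous positively homogeneous map $\Phi$ of an orthant into itself, set
\[
\rho(\Phi)=\sup_{z\geq0}\ \limsup_{t\to\infty}\|\Phi^t(z)\|^{1/t}.
\]
We say that $\rho(\Phi)$ is \emph{attained} if $\|\Phi^t(z)\|^{1/t}\to\rho(\Phi)$ for some $z$. For every $r>\rho(\Phi)$, we have
\begin{equation}\label{e:unif}
\max_{z\geq0,\ \|z\|=1}\|\Phi^t(z)\|=O(r^t).
\end{equation}
Indeed, finitely many of the open sets $\{\|\Phi^t(z)\|<r^t\}$, $t\geq1$, cover the nonnegative unit vectors. Every orbit can then be cut into pieces of these lengths. We write $\rho(W)$ when $\Phi(z)=(Wz)^+$.

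The next proof uses the standard encoding of stacks by real numbers \cite{SS,BBKT}. The idea of letting a computation cap a frequency comes from \cite{HM}. A related use of homogenization and shutdown, in continuous time, appears in \cite{BK}.

\begin{proposition}\label{p:W}
Let $\eta\in\left]0,1\right[$ be rational. In both statements below, $W$ is a rational square matrix, $\|W\|\leq1$, and $\rho(W)$ is attained.
\begin{enumerate}
\item From a Turing machine one can compute $W$ such that $\rho(W)=0$ if the machine halts, and $\rho(W)\geq1-\eta$ otherwise.
\item There exists $W$ such that $\rho(W)\geq1-\eta$ and $\rho(W)$ is non-computable.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a map \emph{elementary} if it is built from the coordinates by rational linear combinations and positive parts. Maxima and minima are then available as well. Let $\mathcal P$ be a program and let $\mathcal Q$ be given by Lemma \ref{l:1}.

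\emph{Step 1: encoding.} Let the alphabet be $\{0,\ldots,A-1\}$, and set $N=2A$. For a finite or infinite word $\sigma$, read from the top, set $\val(\sigma)=\sum_{l\geq1}2\sigma_lN^{-l}$. A stack with top symbol $e$ has its value in $I_e=[2e/N,(2e+1)/N]$. These intervals are at distance at least $1/N$ from each other. Replacing $e$ by a word $w$ of length $l$ acts on the value by
\[
y\mapsto\val(w)+N^{-l}(Ny-2e).
\]
Add to $\mathcal Q$ a stack from which a bit $\beta$ is popped at every step; any other symbol there stops the machine. Add also two real registers $s,c\in[0,1]$, updated simultaneously by
\[
c\leftarrow(c+\beta-s)^+\ \text{ at every step},\qquad s\leftarrow\min\{s,y_{\rm out}\}\ \text{ at every report},
\]
where $y_{\rm out}$ is the value of the output stack.

For each non-stopping tuple $\tau$, this defines a map $g_\tau$ on the box $P_\tau=\prod_jI_{\tau_j}\times[0,1]^2$. On the cone $K_\tau=\{v=\zeta\,(1,y)\mid\zeta\geq0,\ y\in P_\tau\}$, set
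\[
F_\tau(v)=2^\beta\zeta\,(1,g_\tau(y)).
\]
This is an elementary expression in $v$, and we use it for all $v\geq0$.

Let $\delta_\tau(v)$ be the sum of the violations of the homogenized box inequalities defining $K_\tau$, and set $\delta=\min_\tau\delta_\tau$. If $v\in K_{\tau'}$ and $\tau'\neq\tau$, then $\delta_\tau(v)\geq\zeta/N$ and $v\leq\zeta\one$. So for a large integer $\Lambda_0$, the elementary map
\[
F=\max_\tau\,(F_\tau-\Lambda_0\delta_\tau\one)^+
\]
equals $F_\tau$ on each $K_\tau$. Choose an integer $\Lambda\geq1$ with $|F(v)|\leq\Lambda|v|$ for all $v\geq0$. Both integers can be computed from the formulas.

\emph{Step 2: removing invalid orbits.} With one more coordinate $p\geq0$, define
\[
\Phi(v,p)=\Big((F(v)-p\one)^+,\ \min\big\{2\Lambda(p+\delta(v)),\ \Lambda^2|v|\big\}\Big).
\]
If $(v',p')=\Phi(v,p)$ and $v'\neq0$, then
\[
p'/|v'|\geq\min\big\{2(p+\delta(v))/|v|,\ \Lambda\big\}.
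\]
Moreover, $p\geq\Lambda|v|$ implies $v'=0$, and $\Phi(0,p)=0$. Hence an orbit reaches $0$ if $p+\delta(v)$ is ever positive on it.

Call an orbit \emph{surviving} if it never reaches $0$. Such an orbit has $p=0$, stays in the cones $K_\tau$ and follows the maps $F_\tau$. Its tuples are those of an infinite run of $\mathcal Q$. To see this, expand each initial stack value into symbols for as long as possible. If the expansion ends with a remainder outside all the $I_e$, that remainder never comes to the top, so it can be replaced by any infinite tail.

Along a surviving orbit, $s_t$ is nonincreasing with some limit $s_\infty$, and $c_t\leq1$ gives $\sum_{l<t}\beta_l\leq1+\sum_{l<t}s_l$. Since $\|v_t\|$ is comparable to $\zeta_t=\zeta_02^{\beta_0+\cdots+\beta_{t-1}}$, we obtain
\begin{equation}\label{e:freq}
\limsup_{t\to\infty}\|v_t\|^{1/t}\leq2^{s_\infty}.
\end{equation}
If $\mathcal P$ does not stop, take the run of Lemma \ref{l:1}(iii) with $\zeta_0=s_0=1$, with the register $c$ and the coordinate $p$ initially zero. Fill the bit stack so that $\beta_t=1$ exactly when $c_t<s_t$. Then $c_{t+1}=c_t+\beta_t-s_t\in\left[0,1\right[$. This \emph{distinguished} orbit survives and satisfies $\|v_t\|^{1/t}\to2^{s_\infty}$.

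\emph{Step 3: choice of the program.} For (i), let $\mathcal P$ simulate the Turing machine without reporting. If it halts, no orbit survives and $\rho(\Phi)=0$. Otherwise $\rho(\Phi)=2$, attained on the distinguished orbit.

For (ii), fix a recursively enumerable, non-recursive set $S$ of positive integers. Let $\chi_j=0$ if $j\in S$ and $\chi_j=1$ otherwise. The number $\alpha=\val(\chi)$ is non-computable, since its symbols can be read from approximations of it. Let $\mathcal P$ enumerate $S$ and, at stage $l$, report the word $w_l=\chi_1^l\cdots\chi_l^l\,2$. Here $\chi^l_j=0$ if $j$ has been enumerated so far, and $\chi_j^l=1$ otherwise. Then $\val(w_l)\geq\alpha$ and $\val(w_l)\to\alpha$.

When $w_l$ has been written on top of the output stack, $0\leq y_{\rm out}-\val(w_l)\leq N^{-l-1}$. By Lemma \ref{l:1}(ii), $s_\infty\leq\alpha$ on every surviving orbit. By Lemma \ref{l:1}(iii), $s_\infty=\alpha$ on the distinguished one. In view of \eqref{e:freq}, $\rho(\Phi)=2^\alpha$, and it is attained.

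\emph{Step 4: reduction to one matrix.} Store each intermediate quantity $e$ in the formula for $\Phi$ as the pair $(e^+,(-e)^+)$. This writes $\Phi$ as a composition of maps $z\mapsto(W_lz)^+$, $1\leq l\leq h$, with rational $W_l$. Choose an integer $\nu\geq1$ bounding all $\|W_l\|$, and $k\geq h$ with $\nu^{-h}\geq(1-\eta)^k$.

Let $W$ be the block cyclic matrix whose $k$ successive blocks are $W_1/\nu,\ldots,W_h/\nu,\Id,\ldots,\Id$. Then $\|W\|\leq1$. The $k$ components of a vector travel around the cycle independently, and one turn from the first position applies $\nu^{-h}\Phi$. Thus $\rho(W)=(\nu^{-h}\rho(\Phi))^{1/k}$, and it is attained. Both claims follow.
\end{proof}

It remains to obtain symmetric matrices. By \eqref{e:logconv}, a repeated index gains at least as much as it did the first time, so backward steps cannot be prevented. Instead, we let a backward step leave a mark that makes every other index erase the iterate.

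\begin{proposition}\label{p:H}
Let $n\geq3$, let $\eta\in\left]0,1\right[$ be rational, and let $W$ be a rational $m\times m$ matrix such that $\|W\|\leq1$ and $\rho(W)$ is attained. One can compute an instance of Problem \ref{prob} with $n$ summands for which the following holds. There exists $\bar y\in C$ such that, for every $\gamma\geq1/2$, we have $\omega_1(\gamma)\leq\gamma^2(1+\eta)^2$ and
\begin{equation}\label{e:rate}
\frac{\gamma^2}n\kappa_n\rho(W)^2\leq\liminf_{t\to\infty}u_t(\bar y)^{1/t}\leq\omega(\gamma)\leq\frac{\gamma^2}n\max\big\{\kappa_n\rho(W)^2,(1+\eta)^2\big\}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: forward and backward moves.} Set $\theta=\eta/(m+1)$ and $R=(m+1)^2/\theta^2$, and write $v=(z,p)\in\RR^m_+\times\RR^n_+$. With the coordinates listed as $z$, $p_i$, $(p_j)_{j\neq i}$, define
\[
B_i=\begin{pmatrix}W&\theta\one&-RJ\\0&\theta&-\theta R\one^{T}\\-RJ&-\theta R\one&0\end{pmatrix}.
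\]
We call $v\mapsto(B_iv)^+$ the \emph{forward} move with index $i$, and $v\mapsto(B_i^Tv)^+$ the \emph{backward} move. Both give $p_j'=0$ for $j\neq i$. With $\pi=\sum_{j\neq i}p_j$, the other coordinates are
\begin{align}
\text{forward:}\quad&z'=\big(Wz+(\theta p_i-R\pi)\one\big)^+,&&p_i'=\theta(p_i-R\pi)^+,\label{e:fw}\\
\text{backward:}\quad&z'=\big(W^Tz-R\pi\one\big)^+,&&p_i'=\theta(|z|+p_i-R\pi)^+.\label{e:bw}
\end{align}
All entries of $B_i$ are at most $1$. Its block on $(z,p_i)$ has norm at most $1+\eta$, and its other entries are nonpositive. So every move satisfies $\|v'\|\leq(1+\eta)\|v\|$.

Say that $v$ is \emph{$i$-marked} if $|v|\leq Rp_i$. We need four facts.
\begin{itemize}
\item[(a)] A move with index $j\neq i$ sends an $i$-marked vector to $0$. Indeed, for this move $R\pi\geq|v|$.
\item[(b)] A backward move with index $i$ produces an $i$-marked vector. Indeed, \eqref{e:bw} gives $z'\leq(p_i'/\theta)\one$, so $|v'|\leq(m+1)p_i'/\theta$.
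\item[(c)] If it is followed by the forward move with index $i$, the result $v''$ is still $i$-marked. Indeed, $p_i''=\theta p_i'$ and $|v''|\leq(m+1)|v'|\leq Rp_i''$.
\item[(d)] By \eqref{e:fw}, two consecutive forward moves with different indices give $p=0$. A forward move sends $(z,0)$ to $((Wz)^+,0)$.
\end{itemize}

\emph{Step 2: the instance.} Let $D_i=B_i$ for $i\leq n/2$ and $D_i=B_i^T$ for $i>n/2$. Define
\[
H_i=b\Id+\begin{pmatrix}J&-D_i^T\\-D_i&J\end{pmatrix},
\]
where the integer $b\geq2$ is so large that every $H_i$ is positive definite. For $\gamma\geq1/2$ we have $1-\gamma b\leq0$. A step of \eqref{PSG} from $x=(X,Y)$ reads
\begin{align*}
X'&=\big((1-\gamma b)X-\gamma|X|\one+\gamma D_i^TY\big)^+,\\
Y'&=\big((1-\gamma b)Y-\gamma|Y|\one+\gamma D_iX\big)^+.
\end{align*}
Thus $X'\leq\gamma(D_i^TY)^+$ and $Y'\leq\gamma(D_iX)^+$, which proves the bound on $\omega_1(\gamma)$.

Since the entries of $D_i$ are at most $1$, we have $X'=0$ if $|X|\geq|Y|$, and $Y'=0$ otherwise. So from time $1$ on, at most one half of $x_t$ is nonzero. The iteration is then exactly
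\[
(X,0)\mapsto\big(0,\gamma(D_iX)^+\big),\qquad(0,Y)\mapsto\big(\gamma(D_i^TY)^+,0\big).
\]
Each step is $\gamma$ times a move, and it changes the occupied half. From the first half, the forward indices are those with $i\leq n/2$; from the second half, they are the others. Hence consecutive forward moves have different indices, and a repeated index alternates between forward and backward moves. The probability of $l$ successive forward moves is within constant factors of $(\kappa_n/n)^l$.

\emph{Step 3: the rate.} Let $z$ attain $\rho(W)$ and set $\bar y=((z,0),0)$. Restricting the expectation to the event that all moves are forward gives the lower bound in \eqref{e:rate}, by (d).

For the upper bound, fix $r>\rho(W)$ and a unit vector $x_0\in C$. Among the $t$ moves after time $1$, let $l$ be the number that precede the first backward move, with $l=t$ if there is none. By (d) and \eqref{e:unif}, $\|x_{l+1}\|=O((\gamma r)^l)$, uniformly in $x_0$. By (a), (b) and (c), $x_{t+1}=0$ unless the remaining $t-l$ moves all have the same index. Therefore
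\[
U_{t+1}=O\bigg(\sum_{l=0}^t\Big(\frac{\kappa_n\gamma^2r^2}n\Big)^l\Big(\frac{\gamma^2(1+\eta)^2}n\Big)^{t-l}\bigg).
\]
Taking $t$-th roots and letting $r\downarrow\rho(W)$ completes the proof.
\end{proof}

\begin{example}\label{ex:1}
Take $n=3$, $\eta=1/20$ and $W$ from Proposition \ref{p:W}(ii). Since $\sqrt2(1-\eta)^2>(1+\eta)^2$, the two ends of \eqref{e:rate} coincide. This gives \eqref{e:base} with the non-computable constant $c_0=\sqrt2\,\rho(W)^2/3$.
\end{example}

\begin{example}\label{ex:2}
Take $n\geq3$, a rational $\eta\in\left]0,1\right[$ and $W$ from Proposition \ref{p:W}(i). Then $\omega_1(1/2)\leq(1+\eta)^2/4<1$. By \eqref{e:rate}, $4n\,\omega(1/2)\leq(1+\eta)^2$ if the Turing machine halts, and $4n\,\omega(1/2)\geq\kappa_n(1-\eta)^2$ otherwise.
\end{example}

\section{Conclusions}
For Problem \ref{prob}, the step-size restriction $\gamma LM\leq1/2$ of \cite{CV} extends to $\gamma LM\leq2$. On any larger range $\gamma LM\leq2+\varepsilon$, no algorithm separates the linearly convergent cases from the others. The best worst-case ratio of a computable bound on the rate lies between $\kappa_n$ and $n$ for $n\geq3$, and the one-step constant achieves $n$. We have not determined its exact value.

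These results concern convergence in mean square, as do those of \cite{CV}. In our examples the second moment is carried by rare index sequences, and we make no claim about the decidability of almost sure convergence. The examples also have large dimension and Hessians of full rank. The case of two summands and the case of rank-one summands, as in the randomized Kaczmarz method, remain open.

\end{document}
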